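# The price of compactness in parabolic optimal control problems with discontinuous cost functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tracking problems for the heat equation with discontinuous costs or discrete-valued controls may have no solution, although they have one on every non-empty compact set of controls. The resulting loss in the optimal value is investigated for compact sets defined by a bound $\Lambda$ on the sum of the variations in the coordinate directions. The target is assumed to be regular and the Hamiltonian to be non-degenerate, with at most two minimisers. In addition, either the relaxed optimal control is piecewise Lipschitz or a larger variation in time is allowed. It is proved that the loss is $o(\Lambda^{-4})$ if the original problem is solvable, and of exact order $\Lambda^{-4}$ otherwise. In one space dimension, the leading constant is computed and the restricted minimisers are shown to form locally periodic stationary stripes. The same is proved in every dimension if the relaxed control mixes its two values in nearly equal proportions.

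**Keywords** – Parabolic optimal control, discontinuous cost functionals, compact control sets, total variation, stripe formation

**MSC** – 49J20, 49J45, 49K20

## 1 Introduction

Breitenbach and Borzì [3] study the distributed control of the heat equation with lower semi-continuous costs such as

$$g(w)=\begin{cases}|w|&\text{if } |w|>s,\\ 0&\text{otherwise,}\end{cases}\tag{1}$$

and with controls that take finitely many values. They assume that an optimal control exists. In support of this assumption, they prove existence on compact sets of controls [3, Theorem 6.2], and note that such sets may be unsatisfactory in applications. Without compactness, non-convex problems of this kind can indeed be unsolvable [16].

We ask how much optimal value is lost by imposing compactness, and what the minimisers obtained in this way look like. We consider the compact sets given by a bound $\Lambda$ on the variation of the control.

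If there is no optimal control, the solution of the convexified problem lies strictly between two minimisers $a<b$ of the Hamiltonian on a set $\Sigma$ of positive measure. Write it there as $\bar u=a+\theta(b-a)$. Our main result is that, with diffusion coefficient $D$, the loss is asymptotically

$$\frac{1}{90D^2\Lambda^4}\left(\int_\Sigma\Big[(b-a)^6\,\theta^2(1-\theta)^2\big(1+2\theta(1-\theta)\big)\Big]^{1/5}dx\,dt\right)^5 .$$

Moreover, near most points of $\Sigma$ the minimisers look like stationary periodic stripes with an explicit period. We prove this for all $\theta$ in one space dimension, and for $|\theta-\frac12|\le\delta$ in every dimension, where $\delta>0$ is a small absolute constant. The order $\Lambda^{-4}$ needs no restriction on $\theta$. All results assume a regular target and a non-degenerate Hamiltonian. If the variation in time is also bounded by $\Lambda$, we further assume that $\bar u$ is piecewise Lipschitz.

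Bounds and penalties on the variation are established tools in mixed-integer control [12, 15]. Rounding procedures give convergence or upper estimates for the error [13, 15], and convergence rates for the regularisation of chattering in ordinary differential equations are proved in [4]. We are not aware of a matching lower bound, a leading constant or a description of the minimisers for a parabolic control problem.

The main difficulty is to minimise an $H^{-2}$ norm among two-valued functions with given interface area. For the related $H^{-1}$ problem, periodicity in one dimension goes back to Müller [14]. In higher dimensions, [1] proves uniform distribution of the energy, but not periodicity. Optimality of stripes in higher dimensions is proved in [6, 9], by reflection positivity, for rapidly decaying interactions near a critical coupling. Our interaction has the singular symbol $|k|^{-4}$ and lies outside that regime. We treat it with an explicit auxiliary function in Fourier space, following the idea of linear programming bounds [5]. The one-dimensional case of our inequality is close to classical extremal properties of perfect splines [10]; the new point is its validity in every dimension. The passage to the limit uses the Young measures on patterns of Alberti and Müller [2].

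Section 2 contains the assumptions and the main result, Theorem 2.1. In Section 3, we prove the sharp inequality for two-valued fields. Section 4 derives the lower bound for the loss, and Section 5 constructs controls that attain it. After the conclusion, an appendix verifies an elementary inequality.

## 2 Formulation of the problem

Let $\Omega\subset\mathbb R^n$ be a bounded domain with smooth boundary, $Q=\Omega\times(0,T)$ and $z=(x,t)$. Put $\mathcal L=\partial_t-D\Delta$ with $D>0$, and let $y=Su$ solve $\mathcal Ly=u$ with zero initial and boundary values. The norm of $L^2(Q)$ is denoted by $\|\cdot\|$.

Let $K_U\subset\mathbb R$ be compact, let $g\ge0$ be lower semi-continuous, and put $\phi(w)=\frac\alpha2w^2+\gamma g(w)$ with $\alpha,\gamma\ge0$. We consider

$$\min_{u\in U_{ad}}J(u):=\frac12\|Su-y_d\|^2+\int_Q\phi(u)\,dz,\qquad U_{ad}:=\{u\in L^2(Q)\mid u(z)\in K_U\text{ a.e.}\}.\tag{2}$$

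The part of the Hamiltonian that depends on the control value $w$ is $\phi(w)+pw$. Let $M(c)$ be the set of minimisers of $\phi(w)+cw$ on $K_U$. The function $\mu(c):=\min M(c)$ is non-increasing. We assume the following throughout.

**(A1)** $M(c)$ is a single point except for finitely many values $c_j\neq0$, for which $M(c_j)=\{a_j,b_j\}$ with $a_j<b_j$. The function $\mu$ is Lipschitz near $0$.

**(A2)** $y_d\in W^{2,1}_q(Q)$ for every $q<\infty$.

Assumption (A1) holds for (1) with $s=1$, $K_U=[0,10]$ and $\alpha,\gamma>0$. It also holds for finite $K_U$ if $\phi$ has a unique minimiser and no three points of its graph are collinear.

Replacing $\phi|_{K_U}$ by its convex envelope $\phi^{**}$ gives the relaxed problem, whose value is $J^*:=\inf_{U_{ad}}J$; see [8]. Since $S$ is injective, it has a unique solution $\bar u$. With $\bar p:=S^*(S\bar u-y_d)$, this solution is characterised by $\bar u\in\operatorname{conv}M(\bar p)$ a.e. Define

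$$\Delta H(z,w):=\phi(w)+\bar p(z)w-\min_{w'\in K_U}\big(\phi(w')+\bar p(z)w'\big)\ge0 .$$

The minimum equals $\phi^{**}(\bar u)+\bar p\bar u$. Expanding the square, as in [17, Lemma 2.1], we obtain

$$J(u)-J^*=\frac12\|S(u-\bar u)\|^2+\int_Q\Delta H(z,u(z))\,dz,\qquad u\in U_{ad}.\tag{3}$$

Let $\Sigma_j:=\{\bar p=c_j,\ a_j<\bar u<b_j\}$ and $\Sigma:=\bigcup_j\Sigma_j$. By (3), problem (2) is solvable if and only if $|\Sigma|=0$. On $\Sigma_j$ we write $a=a_j$, $b=b_j$, $d=b-a$ and $\theta=(\bar u-a)/d$, and we set

$$e(\theta):=\frac{\theta^2(1-\theta)^2(1+2\theta(1-\theta))}{720},\qquad W:=720\,d^6e(\theta),\qquad N:=\int_\Sigma W^{1/5}dz .$$

Next, let $V_x(u):=\sum_{i=1}^n|\partial_{x_i}u|(Q)$ and $V_t(u):=|\partial_tu|(Q)$. Variations over another open set $R$ are written $V_x(u;R)$ and $V_t(u;R)$. We consider two families of sets:

$$\begin{aligned}\text{(I)}\quad&U_\Lambda=\{u\in U_{ad}\mid V_x(u)+V_t(u)\le\Lambda\},\\ \text{(II)}\quad&U_\Lambda=\{u\in U_{ad}\mid V_x(u)\le\Lambda,\ V_t(u)\le\kappa(\Lambda)\Lambda^2\}.\end{aligned}$$

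Both are compact in $L^q(Q)$ for $q<\infty$, so $J$ has a minimiser $u_\Lambda$ on $U_\Lambda$ by [3, Theorem 6.2].

In case (II), we require $\kappa(\Lambda)\to0$ and $\kappa\ge\kappa_0$, where $\kappa_0(\Lambda)\to0$ is a function, depending on the data, that is constructed in Section 5. No hypothesis on the regularity of $\bar u$ is needed in this case. In case (I), we require the following.

**(A3)** There is a compact set $Z\subset\Omega\times[0,T)$ of upper box dimension less than $n+\frac15$ such that, on $Q\setminus Z$, the function $\bar u$ has a bounded space-time gradient and $\chi_\Sigma$ is locally constant.

Finitely many Lipschitz switching surfaces have dimension $n$, so they are admissible as $Z$.

A *stripe pattern* with values $a,b$, period $P$ and fraction $\theta$ is a $P$-periodic function of a single coordinate of $\mathbb R^n$ that equals $b$ on one interval of length $\theta P$ per period and $a$ elsewhere. For $z\in\Sigma$, let $\mathcal S(z)$ be the set of stripe patterns with values $a,b$, fraction $\theta(z)$ and period $P(z):=2dN\,W(z)^{-1/5}$. Controls are extended outside $Q$ by a constant in $K_U$.

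**Theorem 2.1.** *There is an absolute constant $\delta>0$ with the following property. Assume (A1) and (A2). Let $U_\Lambda$ be given by (I) under (A3), or by (II), and let $\Lambda\to\infty$.*

*(a) We have $\limsup\Lambda^4(J(u_\Lambda)-J^*)\le N^5/(90D^2)$, and the lower limit is positive if $|\Sigma|>0$. Thus (2) is solvable if and only if $J(u_\Lambda)-J^*=o(\Lambda^{-4})$.*

*(b) If $n=1$, or if $|\theta-\frac12|\le\delta$ a.e. on $\Sigma$, then*

$$\lim\Lambda^4\big(J(u_\Lambda)-J^*\big)=\frac{N^5}{90D^2}.$$

*(c) Under the hypothesis of (b), for every bounded box $B\subset\mathbb R^{n+1}$,*

$$\int_\Sigma\ \min_{\xi\in\mathcal S(z)}\int_B\Big|u_\Lambda\Big(x+\frac X\Lambda,\,t+\frac\tau{\Lambda^2}\Big)-\xi(X)\Big|\,dX\,d\tau\,dz\to0 .$$

All hypotheses can hold with $|\Sigma|>0$ in every dimension. Take the cost (1) as above, which has a single threshold $c_1$. Choose $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$ such that $\{\chi=1\}$ is a ball. Set $\bar p=c_1\chi$, and let $\bar u=(a_1+b_1)/2$ on the ball and $\bar u=\mu(\bar p)$ elsewhere. For $y_d:=S\bar u-\mathcal L^*\bar p$, this is the relaxed solution, $\Sigma$ is the ball, and (A1)–(A3) hold. The limit in (b) is then $d^6|\Sigma|^5/(960D^2)$.

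## 3 A sharp inequality for two-valued fields

A *stationary field* is a bounded random element $\xi$ of $L^1_{loc}(\mathbb R^n)$ whose law is invariant under translations. We write $\langle\cdot\rangle$ for the expectation of the mean over the unit cube. The spectral measure $\nu$ of $\xi-\theta$ is given by Bochner's theorem:

$$\big\langle(\xi(\cdot+x)-\theta)(\xi-\theta)\big\rangle=\int e^{ik\cdot x}\,d\nu(k).$$

With the convention $|0|^{-4}=\infty$, we define

$$E:=\int|k|^{-4}d\nu(k),\qquad \rho_i:=\tfrac12\,\mathbb E\,|\partial_i\xi|\big((0,1)^n\big),\qquad\rho:=\sum_{i=1}^n\rho_i .$$

A uniformly translated stripe pattern with values $0,1$, period $1$ and fraction $\theta$ has $\rho=1$. The Fourier series of the sixth Bernoulli polynomial gives

$$E=\sum_{j\ne0}\frac{\sin^2(\pi j\theta)}{(\pi j)^2(2\pi j)^4}=e(\theta).\tag{4}$$

We now construct the auxiliary function that certifies the optimality of this pattern. Let $0<\theta\le\frac12$ and $\beta(r):=r^2/144-r^4/360$. For $x\in[0,1]$ and $r=1-x$, put

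$$f(x):=\frac{r^3}{72}-\frac{r^5}{120}-\beta(\theta)\,r,\qquad\omega:=f\chi_{[\theta,1-\theta]},\qquad F(x):=\int_x^1(f-\omega).$$

The function $\beta$ increases on $[0,\frac12]$, and $\beta(\frac12)=\frac1{640}$. The quotient $f/r$ is concave in $r^2$. It equals $\theta^2/144-\theta^4/180>0$ at $r=\theta$, and $\frac1{180}-\beta(\theta)>0$ at $r=1$. Hence $f>0$ on $[0,1-\theta]$. Since $\int_x^1f=\frac{r^2}2(\beta(r)-\beta(\theta))$, we conclude that

$$\omega\ge0,\qquad F\ge0\text{ on }[0,\theta],\qquad F=0\text{ on }[\theta,1-\theta],\qquad F\le0\text{ on }[1-\theta,1].\tag{5}$$

For real $k$, define

$$\psi(k):=2\int_0^1f(x)(1-\cos kx)\,dx,\qquad\psi_\omega(k):=2\int_0^1\omega(x)(1-\cos kx)\,dx .$$

The integrals $I_j:=2\int_0^1\frac{r^j}{j!}\cos kx\,dx$ satisfy $I_1=\frac{\sin^2(k/2)}{(k/2)^2}$, $k^2I_3=1-I_1$ and $k^2I_5=\frac1{12}-I_3$. With $A:=\frac1{240}-\beta(\theta)$, this yields

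$$\psi(k)=A-\frac1{k^4}+\frac{\sin^2(k/2)}{(k/2)^2}\Big(\frac1{k^4}+\frac1{12k^2}+\beta(\theta)\Big).\tag{6}$$

Let $\sigma:=\sqrt{3/A}$ and $m:=2\sigma^{-3}$. Then $m\sigma=2A/3$, and $A-ms$ is the tangent to $s^{-2}$ at $s=\sigma$. The next lemma is proved in the Appendix.

**Lemma 3.1.** *There is a $\delta>0$ such that, for $\frac12-\delta\le\theta\le\frac12$ and all real $k\ne0$,*
$$\psi(k)-2\psi_\omega(k)>m\min\{k^2,\sigma\}.$$

For $k\in\mathbb R^n$, we define

$$\Psi(k):=\sum_{i=1}^n(\psi-\psi_\omega)(k_i)+2\int_0^1\omega(x)\Big(1-\prod_{i=1}^n\cos k_ix\Big)dx .$$

**Lemma 3.2.** *Let $n=1$ or $\frac12-\delta\le\theta\le\frac12$. Then $|k|^{-4}+\Psi(k)\ge A$, with equality exactly at the points $2\pi je_i$, where $j\in\mathbb Z\setminus\{0\}$ and $e_i$ is a coordinate vector.*

*Proof.* On the coordinate axes $\Psi$ reduces to $\psi$, and the claim follows from (6). Let $k$ have at least two non-zero components, and let $|k_1|$ be the largest. For numbers $t_i\in[-1,1]$ we have $|\prod_it_i-t_1|\le\sum_{i\ge2}(1-t_i)$. Therefore

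$$\Psi(k)\ge\psi(k_1)+\sum_{i\ge2}(\psi-2\psi_\omega)(k_i)>\psi(k_1)+m\sum_{i\ge2}\min\{k_i^2,\sigma\}.$$

If $k_1^2\le\sigma$, Lemma 3.1 shows that the right-hand side is at least $m|k|^2\ge A-|k|^{-4}$. If $k_1^2>\sigma$, we use $\psi(k_1)\ge A-k_1^{-4}$ together with

$$k_1^{-4}-|k|^{-4}\le\min\Big\{m\sum_{i\ge2}k_i^2,\ \sigma^{-2}\Big\}\le m\sum_{i\ge2}\min\{k_i^2,\sigma\}.\qquad\square$$

**Theorem 3.1.** *Let $0<\theta<1$, and let $n=1$ or $|\theta-\frac12|\le\delta$. If $\xi$ is a stationary field with values in $\{0,1\}$ and $E,\rho<\infty$, then*
$$E\rho^4\ge e(\theta).$$
*If equality holds, then $\xi$ is almost surely a stripe pattern with period $1/\rho$ and fraction $\theta$.*

*Proof.* Since $E<\infty$, the measure $\nu$ has no atom at $0$. Thus $\langle\xi\rangle=\theta$, the mass of $\nu$ is $\theta(1-\theta)$, and $\rho>0$. Exchanging the two values and rescaling, we may assume $\theta\le\frac12$ and $\rho=1$. Consider

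$$\Gamma(x):=\int(1-\cos k\cdot x)\,d\nu=\tfrac12\big\langle|\xi(\cdot+x)-\xi|\big\rangle=\theta-\big\langle\xi(\cdot+x)\,\xi\big\rangle .$$

We have $\Gamma(0)=0$ and $\Gamma\le\theta$. Further, $\Gamma$ is even and subadditive with $\Gamma(he_i)\le\rho_i|h|$. Hence $\Gamma_i(x):=\Gamma(xe_i)$ is $\rho_i$-Lipschitz.

The product $\prod_i\cos k_ix$ is the average of $\cos(x\,\varepsilon\cdot k)$ over $\varepsilon\in\{\pm1\}^n$. Fubini's theorem and an integration by parts give

$$\int\Psi\,d\nu=2\sum_i\int_0^1F\,\Gamma_i'\,dx+2\int_0^1\omega(x)\,2^{-n}\sum_\varepsilon\Gamma(x\varepsilon)\,dx\le2\int_0^1|F|+2\theta\int_0^1\omega .$$

By Lemma 3.2, it follows that

$$E\ge A\theta(1-\theta)-2\int_0^1|F|-2\theta\int_0^1\omega .\tag{7}$$

For the stripes in (4), taken in the variable $x_1$, we have $\Gamma(x)=\min\{|x_1|,\theta,1-|x_1|\}$ for $|x_1|\le1$, and $\nu$ is carried by the points $2\pi je_1$, $j\neq 0$. By (5) and Lemma 3.2, both estimates above are then equalities. So the right-hand side of (7) is $e(\theta)$.

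If equality holds for $\xi$, then $\nu$ is carried by the points $2\pi je_i$, $j\neq0$. Computing mean squares with $\nu$ shows that, almost surely, $\xi$ is $\mathbb Z^n$-periodic, has mean $\theta$ over the unit cube, and has vanishing mixed differences in any two distinct coordinates. Thus $\xi(x)=\sum_i\xi_i(x_i)$. Two non-constant summands would produce at least three values, so $\xi$ depends on exactly one coordinate. It has at least two jumps per period, and $\rho=1$ forces exactly two. □

Some restriction on $\theta$ is necessary for $n\ge2$. A unit lattice of cubes of volume $\theta$ has $\rho=n\theta^{(n-1)/n}$ and $E\le\theta/(2\pi)^4$. Then $E\rho^4=O(\theta^3)$ as $\theta\to0$, whereas $e(\theta)\sim\theta^2/720$.

## 4 A lower bound for the loss

In this section, we apply Theorem 3.1 to blow-ups of the controls. From now on, $\ell:=1/\Lambda$.

**Theorem 4.1.** *Along a sequence $\Lambda\to\infty$, let $u_\Lambda\in U_{ad}$ be any controls with $V_x(u_\Lambda)\le\Lambda$, $V_t(u_\Lambda)=o(\Lambda^2)$ and $\Lambda^4(J(u_\Lambda)-J^*)\to L<\infty$. If $|\Sigma|>0$, then $L>0$. Under the hypothesis of Theorem 2.1(b), we have $L\ge N^5/(90D^2)$, and equality implies the conclusion of Theorem 2.1(c).*

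*Proof.* We may assume $|\Sigma|>0$. Put $u^z_\Lambda(X,\tau):=u_\Lambda(x+\ell X,t+\ell^2\tau)$. The extension outside $Q$ adds $O(1)$ to the variations. For each bounded open box $B$, Fubini's theorem therefore gives

$$\int_QV_x(u^z_\Lambda;B)\,dz\le|B|+o(1),\qquad\int_QV_t(u_\Lambda^z;B)\,dz\to0 .\tag{8}$$

By compactness in $BV$, a subsequence of the maps $z\mapsto u_\Lambda^z$ generates a Young measure $(\mathbb P_z)_{z\in Q}$ on $L^1_{loc}(\mathbb R^{n+1})$. Translating the pattern amounts to moving $z$ by $O(\ell)$, so almost every $\mathbb P_z$ is invariant under translations; compare [2].

By (8) and lower semi-continuity, $\mathbb P_z$ is the law of a stationary field $\xi^z$ that does not depend on $\tau$. Its expected spatial variation per unit volume, $V(z)$, satisfies $\int_QV\le1$.

By (3), $\Delta H(\cdot,u_\Lambda)\to0$ in $L^1(Q)$. Since $\phi$ is lower semi-continuous, $\operatorname{dist}(u_\Lambda,M(\bar p))\to0$ in measure. Using the continuity of translations of $\chi_{\Sigma_j}$ in $L^1$, we find that $\xi^z$ takes only the values $a_j,b_j$ for a.e. $z\in\Sigma_j$. In particular, the spectral measure $\nu_z$ of $\xi^z-\bar u(z)$ is non-zero there.

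Next, let $w:=\ell^{-2}S(u_\Lambda-\bar u)$, extended by zero. By (3), $\limsup\|w\|^2\le2L$. For $\zeta\in C_c^\infty(\mathbb R^{n+1})$, put $\zeta_\ell(x,t):=\ell^{-n-2}\zeta(x/\ell,t/\ell^2)$. On compact subsets of $Q$ and for small $\ell$,

$$\zeta_\ell*(u_\Lambda-\bar u)=(\mathcal L\zeta)_\ell*w .$$

We estimate the right-hand side by Plancherel's theorem. On the left, we pass to the Young measure, using $\zeta_\ell*\bar u\to\bar u\int\zeta$ in $L^2_{loc}$. This gives

$$\int_Q\int|\hat\zeta(k,0)|^2\,d\nu_z(k)\,dz\le2L\,\sup_{k,k_0}\big|(ik_0+D|k|^2)\,\hat\zeta(k,k_0)\big|^2 .$$

By density, the same holds for Schwartz functions. We choose $\hat\zeta=e^{-\epsilon(|k|^2+k_0^2)}/(\epsilon+ik_0+D|k|^2)$ and let $\epsilon\downarrow0$ to obtain

$$\int_Q\int|k|^{-4}\,d\nu_z\,dz\le2D^2L .\tag{9}$$

This proves $L>0$.

Under the hypothesis of Theorem 2.1(b), we apply Theorem 3.1 to $(\xi^z-a)/d$, for which $\rho=V/(2d)$. It gives $\int|k|^{-4}d\nu_z\ge W/(45V^4)$ a.e. on $\Sigma$. By Hölder's inequality and (9),

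$$N^5\le\Big(\int_\Sigma\frac W{V^4}\Big)\Big(\int_\Sigma V\Big)^4\le90D^2L .$$

If equality holds, then $V=W^{1/5}/N$, and Theorem 3.1 holds with equality, a.e. on $\Sigma$. Hence $\mathbb P_z$ is carried by $\mathcal S(z)$. The $L^1(B)$-distance to $\mathcal S(z)$ is a bounded Carathéodory integrand, so the integral in Theorem 2.1(c) tends to zero along the subsequence. As the argument applies to every subsequence, the whole sequence converges. □

## 5 Construction of asymptotically optimal controls

Choose $c_0>0$, smaller than all $|c_j|$, such that $\mu$ is Lipschitz on $[-c_0,c_0]$. The adjoint $\bar p$ is continuous and vanishes on the lateral boundary and at $t=T$. Thus $K_0:=\{|\bar p|\ge c_0\}$ is a compact subset of $\Omega\times[0,T)$ that contains $\Sigma$. Fix $Q_0=\Omega_0\times(0,T_0)$, with $\Omega_0\Subset\Omega$ and $T_0<T$, such that $\Omega_0\times[0,T_0)$ contains $K_0$ and, in case (I), also $Z$.

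By (A2), we have $\mathcal L^*\bar p\in W_q^{2,1}(Q)$. The local $L^q$ estimates [11, Chapter IV], applied to the differentiated equation, give

$$\mathcal D\bar p:=\sum_{|\iota|+2i=4}|\partial_x^\iota\partial_t^i\bar p|\in L^q(Q_0)\qquad\text{for all }q<\infty .$$

A *cell* is a box in $Q_0$ with spatial sides $\lambda$ and a time side in $[\lambda^2/2,\lambda^2]$. On a cell $R$, let $\Pi$ be the $L^2(R)$-projection onto the span of the monomials $x^\iota t^i$ with $|\iota|+2i\le3$. The anisotropic Bramble–Hilbert lemma [7] and scaling yield

$$\|\bar p-\Pi\bar p\|_{L^q(R)}\le C_q\lambda^4\|\mathcal D\bar p\|_{L^q(R)},\qquad\|\eta-\Pi\eta\|_{L^2(R)}\le C\lambda^2\|\eta\|_{W_2^{2,1}(R)} .\tag{10}$$

Let $w$ be bounded and supported in a union of disjoint cells, with $\Pi w=0$ on each. Since $S^*:L^2(Q)\to W_2^{2,1}(Q)$ is bounded, (10) and duality give

$$\|Sw\|\le C\lambda^2\|w\|,\qquad\Big|\int_Q\bar p\,w\Big|\le C_{q'}\lambda^4\|w\|_{L^{q'}(Q)}\quad(1<q'\le2).\tag{11}$$

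The first lemma replaces $\bar u$ on a cell by an admissible control with few oscillations.

**Lemma 5.1.** *On every cell $R$ there is a function $u:R\to K_U$ with*
$$\Pi(u-\bar u)=0,\qquad\int_R\Delta H(z,u)\le\int_R\bar p\,(u-\bar u),\qquad\lambda V_x(u;R)+\lambda^2V_t(u;R)\le C|R| .$$

*Proof.* For $\epsilon>0$, let $u_\epsilon$ minimise the convex functional
$$\int_R\big(\phi^{**}(u)+\epsilon x_1^4u\big)+\frac1{2\epsilon}\|\Pi(u-\bar u)\|_{L^2(R)}^2$$
among functions with values in $\operatorname{conv}K_U$. Then $u_\epsilon\in\operatorname{conv}M(p_\epsilon)$ a.e., where $p_\epsilon=\epsilon x_1^4+\epsilon^{-1}\Pi(u_\epsilon-\bar u)$ is a polynomial of degree exactly four. Its level sets are null, so $u_\epsilon=\mu(p_\epsilon)$ and $\phi(u_\epsilon)=\phi^{**}(u_\epsilon)$ a.e.

On each coordinate line, $p_\epsilon$ has at most four monotone pieces, and $\mu(p_\epsilon)$ has variation at most $4\operatorname{diam}K_U$. Hence a subsequence converges a.e., as $\epsilon\to0$, to a $K_U$-valued function $u$ with the stated bound on the variations.

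Comparison with $\bar u$ and Fatou's lemma give $\Pi(u-\bar u)=0$ and $\int_R\phi(u)\le\int_R\phi^{**}(\bar u)$. The latter is the claimed estimate for $\Delta H$. □

The second lemma produces the stripes. For $\epsilon>0$, put $N_\epsilon:=\epsilon+\int_\Sigma(W+\epsilon)^{1/5}$.

**Lemma 5.2.** *Let $\lambda\to0$ and $\lambda/\ell\to\infty$ as $\ell\to0$, and let $\lambda'\in\{\lambda,\lambda^2\}$. For each $\ell$, let $G_j\subset Q_0$ be disjoint sets, each a union of disjoint boxes $R$ with spatial sides $\lambda$ and time side $\lambda'$, and put $G=\bigcup_jG_j$. Let $v$ be Lipschitz on each box, with values in $[a_j,b_j]$ on $G_j$. Suppose that*
$$|G_j\triangle\Sigma_j|\to0,\qquad\|v-\bar u\|_{L^1(G)}\to0,\qquad\max_R\big(\lambda\|\nabla_xv\|_{L^\infty(R)}+\lambda'\|\partial_tv\|_{L^\infty(R)}\big)\to0 .$$
*Then, for each $\epsilon>0$, there are functions $u$ with values in $\{a_j,b_j\}$ on $G_j$ such that*
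$$\limsup\ell\sum_RV_x(u;R)<1,\qquad\sum_RV_t(u;R)=O(1/\lambda'),\qquad\limsup\frac{\|S(\chi_G(u-v))\|^2}{2\ell^4}\le\frac{N_\epsilon^5}{90D^2}.$$

*Proof.* In a box $R\subset G_j$, write the value of $v$ at the centre as $v_R=a+\theta_Rd$. We assume $\theta_R\ge\frac12$; otherwise the roles of $a$ and $b$ are exchanged. Put
$$P_R:=2dN_\epsilon\big(720d^6e(\theta_R)+\epsilon\big)^{-1/5},$$
and divide the $x_1$-edge of $R$ into equal intervals $I$ of length $\ell P_R(1+o(1))$.

Consider the function on $[0,P_R]$ that equals $b-v_R$ on the centred interval of length $\theta_RP_R$ and $a-v_R$ elsewhere. It has a second primitive $\varphi_R$ that vanishes, together with its derivative, at both ends. Let $\bar\varphi_R$ be the mean of $\varphi_R$. By (4), the variance of $\varphi_R$ is $d^2P_R^4e(\theta_R)$.

The mean has to be removed in order to reach the sharp constant. Let $\chi_R(x_1)\in[0,1]$ be a smooth cut-off, compactly supported in the edge, that equals $1$ at distance more than $\sqrt{\lambda\ell}$ from its ends and satisfies $|\chi_R''|\le C/(\lambda\ell)$. Put
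$$\tilde v:=v-\ell^2\bar\varphi_R\chi_R''=v+O(\ell/\lambda).$$
If $\tilde v$ leaves $[a,b]$, we take $\chi_R=0$ instead. Since $a<\bar u<b$ on $\Sigma$, the total measure of these exceptional boxes tends to zero.

Now fix the variables other than $x_1$, and let $\vartheta:=(\tilde v-a)/d$. In each $I$, set $u=b$ on the interval of length $\int_I\vartheta\,dx_1$ centred at the barycentre of $\vartheta|_I$, and $u=a$ elsewhere. This interval lies in $I$ because $0\le\vartheta\le1$.

For small $\ell$ we have $\vartheta\ge\frac13$. So the derivative of each end point with respect to any other variable is at most $C\ell$ times the supremum of the corresponding derivative of $v$. The variations of $u$ in $R$ are therefore $O(|R|/\lambda)$ in $x_2,\dots,x_n$ and $O(|R|/\lambda')$ in $t$. In $x_1$, the variation is at most $2d|R|/|I|$. The first two claims follow, since
$$\sum_R\frac{2d\,|R|}{P_R}\to\frac1{N_\epsilon}\int_\Sigma(W+\epsilon)^{1/5}<1 .$$

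On each $I$, the function $u-\tilde v$ is orthogonal to $1$ and $x_1$. Hence $u-\tilde v=\ell^2\partial_1^2\tilde\varphi$, where $\tilde\varphi$ and $\partial_1\tilde\varphi$ vanish at the ends of $I$. After rescaling $I$ to $[0,P_R]$, we have $\tilde\varphi-\varphi_R\to0$ uniformly.

Let $\varphi:=\tilde\varphi-\bar\varphi_R\chi_R$ in each box and $\varphi:=0$ outside $G$. Then $\chi_G(u-v)=\ell^2\partial_1^2\varphi$. The functions $\varphi$ are uniformly bounded, and their means over the intervals $I$ tend to zero in measure. Thus

$$\varphi\rightharpoonup0\text{ in }L^2(Q),\qquad\|\varphi\|^2\to\frac{N_\epsilon^4}{45}\int_\Sigma\frac W{(W+\epsilon)^{4/5}}\le\frac{N_\epsilon^5}{45}.\tag{12}$$

Finally, take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega_0$. For $h\in L^2(Q)$, we have $(S\partial_1^2\varphi,h)=(\varphi,\partial_1^2(\chi S^*h))$. The function $\chi S^*h$ solves a backward heat equation on $\mathbb R^n$ with zero terminal value. Its right-hand side is $\chi h$ plus lower-order terms that depend compactly on $h$.

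Since $k_1^2\le|ik_0+D|k|^2|/D$, the map $h\mapsto\partial_1^2(\chi S^*h)$ is the sum of an operator of norm at most $1/D$ and a compact operator. As $\varphi\rightharpoonup0$, we get $\|S\partial_1^2\varphi\|\le\|\varphi\|/D+o(1)$. With (12), this is the last claim. □

We can now prove the main result.

*Proof of Theorem 2.1.* By Theorem 4.1, it suffices to prove the upper bound in (a). In both cases we use Lemma 5.2 on a set $G$, Lemma 5.1 on a union of cells $Y$, and $u=\bar u$ on the rest of $Q$.

*Case (I).* Put $\lambda=\lambda'=\ell^{5/6}$, and take a grid of cubes of side $\lambda$ in $\mathbb R^n\times(0,\infty)$. Let $Y$ be the union of the cubes whose closures meet $Z$, each sliced in time into cells. By (A3), $|Y|\le C\lambda^s$ for some $s>\frac45$.

Up to a null set, every other cube lies in one $\Sigma_j$ or is disjoint from $\Sigma$. The cubes of the first kind form $G$, and Lemma 5.2 applies with $v=\bar u$. The resulting control is admissible, and $\Delta H(\cdot,u)=0$ outside $Y$.

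Choose $q'\in(1,2]$ with $s/q'>\frac45$. By Lemma 5.1 and (11),
$$\|S(\chi_Y(u-\bar u))\|^2+\int_Y\Delta H(z,u)\le C\lambda^{4+s/q'}=o(\lambda^{24/5})=o(\ell^4).$$
Apart from $\sum_{R\subset G}V_x(u;R)$, all variations of $u$, including the jumps across faces, add up to $O(\lambda^{-1}+\lambda^{s-2})=o(\lambda^{-6/5})=o(\Lambda)$. Hence $u\in U_\Lambda$ for large $\Lambda$. Now (3) gives $\limsup\Lambda^4(J(u)-J^*)\le N_\epsilon^5/(90D^2)$, and we let $\epsilon\to0$.

*Case (II).* Cover $K_0$ by the cells of a grid with time side $\lambda'=\lambda^2$, and let $\lambda\to0$. A cell $R$ is assigned to $G_j$ if $|R\cap\Sigma_j|>|R|/2$ and if $v:=\Pi\bar u$ has values in $[a_j,b_j]$ and oscillation at most $\eta_\lambda$ on $R$. The remaining cells form $Y$.

Both $\Pi\bar u$ and the cell averages of $\bar u$ converge to $\bar u$ in $L^2$. By the equivalence of norms on polynomials, the hypotheses on $G_j$ and $v$ in Lemma 5.2 hold if $\eta_\lambda\to0$ slowly enough. In particular, $|Y\cap\Sigma|\to0$.

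We claim that $w:=\chi_Y(u-\bar u)\to0$ in $L^2(Q)$. It has zero mean on each cell, so $w\rightharpoonup0$. By Lemma 5.1 and (11), $\int_Y\Delta H(z,u)\to0$, and thus $\operatorname{dist}(\bar u+w,M(\bar p))\to0$ in measure on $Q\setminus\Sigma$. There $\bar u$ is the smallest or the largest element of $M(\bar p)$. Accordingly, the negative or the positive part of $w$ tends to zero, and weak convergence gives the same for the other part. Together with $|Y\cap\Sigma|\to0$, this proves the claim. By (11),
$$\|S(w+\chi_G(v-\bar u))\|^2+\int_Y\Delta H(z,u)=o(\lambda^4).$$

On a cell $R\subset G_j$, the function $\bar p-c_j$ vanishes on half of $R$. The $L^2(R)$-norm of a cubic polynomial is bounded by a constant times its norm on any subset of half the measure. Applying this to $\Pi\bar p-c_j$ and using (10), we obtain $\|\bar p-c_j\|_{L^2(R)}\le C\lambda^4\|\mathcal D\bar p\|_{L^2(R)}$.

Weak derivatives vanish a.e. on level sets, so $\mathcal D\bar p=0$ a.e. on $\Sigma$. Since $|G\setminus\Sigma|\to0$, every function $u$ with values $a_j,b_j$ on $G_j$ satisfies
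$$\int_G\Delta H(z,u)\le C\sum_j\int_{G_j}|\bar p-c_j|=o(\lambda^4).$$

These $o(\lambda^4)$ bounds depend neither on $\ell$ nor on $\epsilon$. We can therefore choose $\lambda=\lambda(\ell)$ with $\lambda/\ell\to\infty$ so slowly that they are $o(\ell^4)$. We set $\kappa_0:=\ell/\lambda$ and apply Lemma 5.2.

Outside the cells, $\bar u=\mu(\bar p)$ has variation $O(1)$, because $|\bar p|<c_0$ there and $\bar p\in H^1(Q)$. Thus $V_x(u)=\sum_{R\subset G}V_x(u;R)+O(\lambda^{-1})$ and $V_t(u)=O(\lambda^{-2})=o(\kappa_0\Lambda^2)$. So $u\in U_\Lambda$ for large $\Lambda$, and we conclude as in case (I). □

## 6 Conclusion

Under the assumptions of Theorem 2.1, the loss caused by bounding the variation of the control was shown to be $O(\Lambda^{-4})$, and to be of smaller order precisely when the unrestricted problem is solvable. In one space dimension, and in all dimensions for fractions $\theta$ near $\frac12$, the leading constant was determined and the minimisers were shown to form stationary stripes.

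For $n\ge2$, the constant remains undetermined at other fractions, and the example at the end of Section 3 shows that Theorem 3.1 fails near $0$ and $1$. The number $\delta$ given by the proof is small and was not optimised. For $n\ge2$, the argument also relies on the coordinatewise form of the variation and does not give the constant for the Euclidean total variation.

## Appendix: Proof of Lemma 3.1

First let $\theta=\frac12$. Then $\omega=0$ a.e., $A=\frac1{384}$, $\sigma=24\sqrt2$ and $m=1/(24^3\sqrt2)$. Write $k^2=24s$, and suppose that $0<s\le\sqrt2$. Taylor's formula gives
$$\frac{\sin(k/2)}{k/2}\ge h(s):=1-s+\frac3{10}s^2-\frac3{70}s^3 .$$
On this range $h$ decreases, and $h(\sqrt2)=\frac85-\frac{38}{35}\sqrt2>0$. By (6),
$$k^4\psi(k)\ge\frac32s^2-1+h(s)^2\Big(1+2s+\frac9{10}s^2\Big)=\frac57s^3+\frac{s^4}{49000}\,r(s),$$
where
$$r(s)=11970-14280s+5319s^2-954s^3+81s^4 .$$
On $[0,\sqrt2]$ we have $r''(s)=10638-5724s+972s^2>0$. Moreover, $r'(\sqrt2)=11286\sqrt2-20004<0$ and $r(\sqrt2)=22932-16188\sqrt2>0$. Hence $r>0$ on this interval, and
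$$\psi(k)\ge\frac{5\sqrt2}7\,mk^2\qquad\text{for }k^2\le\sigma .$$
The factor $5\sqrt2/7$ exceeds $1$ because $50>49$.

For $k^2>\sigma$, formula (6) gives $\psi(k)\ge A-k^{-4}>m\sigma$, and $\psi(k)\to A>m\sigma$ as $|k|\to\infty$. By continuity, there is an $\epsilon_0>0$ such that
$$\psi(k)\ge(1+\epsilon_0)\,m\min\{k^2,\sigma\}\qquad\text{for all }k .$$

Now let $\theta<\frac12$. Then $f$, and hence $\psi$, is no smaller than for $\theta=\frac12$. Further, $\psi_\omega(k)\le C(1-2\theta)\min\{k^2,1\}$, and $m$ and $\sigma$ depend continuously on $\theta$. The strict inequality of the lemma therefore holds for all $k\ne0$ once $\frac12-\theta$ is small enough. □
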